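# A Chord Proof That Fast Saturating Gates Learn Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

A forget gate represents a long time scale only when its output is near 1, where its derivative is small. Ohno, Kanai, and Ida showed that, at equal outputs near 1, a gate with a higher order of saturation has a larger derivative by a factor tending to infinity. We give a simpler proof of this theorem under the same hypotheses. The proof compares the two gates along a single chord and uses only the definitions of convexity and of the derivative. It needs neither the mean value theorem, nor monotonicity of the derivative of a convex function, nor differentiation of an inverse function. We also show by an explicit example that the convexity hypothesis cannot be dropped.

## 1 Introduction

Gated recurrent neural networks (RNNs), such as the long short-term memory (Hochreiter and Schmidhuber 1997), retain information by multiplying their state by a gate value between 0 and 1. Long memory calls for values near 1 (Tallec and Ollivier 2018). Bounded activation functions are almost flat there, which slows down training by gradient methods.

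One might therefore prefer gates that flatten slowly. However, Ohno, Kanai, and Ida (2023, Theorem 4.4) proved that the opposite choice is better when gates are compared at the same *output*. This theorem is the basis of their fast gate $\sigma(\sinh z)$, where $\sigma$ is the sigmoid function. Their proof studies the derivative of the change of input $\eta$ that turns one gate into the other. It finds a point where $\eta'$ is large, propagates the bound to all later points, and converts it into a statement on the gates by differentiating an inverse function.

We keep the function $\eta$ but never differentiate it. The hypothesis on saturation already says that the long chords of $\eta$ are steep, and one steep chord is enough to compare the difference quotients of the gates themselves.

This paper makes two contributions:

- We prove the theorem at full strength directly from the definitions. The same argument gives an explicit lower bound for the ratio of the derivatives.
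- We construct a gate that satisfies every hypothesis except convexity and violates the conclusion. This settles a point left open in a footnote of the original paper. The proof of the theorem does not depend on this example.

## 2 Preliminaries

### 2.1 Time Scales of Gates

Without new input, a memory cell with a constant forget gate value $f\in(0,1)$ follows $c_t=fc_{t-1}$. It decays by a factor of $e$ in $-1/\log f$ steps, and this number is its *time scale*. Long time scales thus correspond to the limit $f\to1$.

### 2.2 Saturation of Gates

The gate value is computed as $f=\phi(z)$ from a trainable input $z$. The usual choice of $\phi$ is $\sigma(z)=1/(1+e^{-z})$. Its derivative at output $f$ is $f(1-f)$, which vanishes in the limit of long time scales. This effect is known as *saturation*.

## 3 Related Work

Earlier responses to saturation include non-saturating units (Chandar et al. 2019) and an auxiliary gate that pushes the output toward the boundary (Gu et al. 2020). The closest work is that of Ohno, Kanai, and Ida (2023), whose Appendix C.2 contains the only previous proof of the theorem that we know. The setting, the function $\eta$, and the observation that eventually $\eta(z)\ge az$ are theirs. We replace the remainder of their argument.

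The underlying geometry is classical in the comparison of probability distributions. A gate is a distribution function, and its derivative at a given output is the density-quantile function of Parzen (1979). Convexity of $\eta$ is a tail version of the convex transform order of van Zwet (1964). Comparing one distribution function with shifted or rescaled copies of another is a standard technique for such orders (Shaked 1982; see also Arab, Hadjikyriakou, and Oliveira 2019, Theorem 4). In particular, for lifetime distributions, the superadditive order together with stochastic dominance implies the dispersive order, which compares density-quantile functions (Ahmed et al. 1986). Our proof can be viewed as a localization of the convex case of this principle to one interval. We do not claim the principle as new, and the proof invokes none of these results.

## 4 Analysis on Saturation

We first recall the learning problem and the definitions, and then state the results. The theorem is proved in Section 5 and the two propositions in Appendix A.

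### 4.1 Problem Setting

Let a loss $L$ depend on $z$ through $f=\phi(z)$, and put

$$
g_\phi(f):=\phi'(\phi^{-1}(f)).
$$

Under the gradient flow $dz/d\tau=-\partial L/\partial z$, the output moves according to

$$
\frac{df}{d\tau}=-g_\phi(f)^2\,\frac{\partial L}{\partial f}.
$$

Hence the choice of gate affects the speed of learning only through $g_\phi$.

### 4.2 Order of Saturation

The following two definitions are due to Ohno, Kanai, and Ida (2023).

**Definition 4.1.** The class $\mathcal F$ consists of the differentiable, strictly increasing maps $\phi$ of $\mathbb R$ onto $(0,1)$ whose derivative is monotone on some half-line $(z_0,\infty)$.

The original paper writes the range as $[0,1]$. A strictly increasing function on $\mathbb R$ attains neither endpoint, so the open interval is what is meant.

**Definition 4.2.** Given $\phi,\tilde\phi\in\mathcal F$, we say that $\phi$ has a *higher order of saturation* than $\tilde\phi$ when both of the following hold.

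- **(S)** For each $a>0$, $\;\dfrac{1-\phi(z)}{1-\tilde\phi(az)}\to0$ as $z\to\infty$.
- **(C)** The function $\eta:=\tilde\phi^{-1}\circ\phi$ is convex on $[b,\infty)$ for some $b>0$.

The next fact serves only to make the quotient in the theorem well defined. The original statement also relies on it implicitly.

**Proposition 4.3.** *Every $\phi\in\mathcal F$ satisfies $g_\phi(f)>0$ for all $f$ sufficiently close to 1.*

### 4.3 Learning under Fast Saturation

**Theorem 4.4** (Ohno, Kanai, and Ida 2023). *Suppose that $\phi,\tilde\phi\in\mathcal F$ satisfy (S) and (C). Then*

$$
\lim_{f\to1}\frac{g_\phi(f)}{g_{\tilde\phi}(f)}=\infty .
$$

Those authors regard (C) as technical, and note that they found no pair in $\mathcal F$ satisfying (S) but not (C). Such pairs exist, and the conclusion can fail for them.

**Proposition 4.5.** *There is a gate $\phi\in\mathcal F$ that satisfies (S) with $\tilde\phi=\sigma$, although $g_\phi(f_k)/g_\sigma(f_k)\to2$ along some sequence $f_k\to1$.*

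## 5 Proposed Proof

### 5.1 Chord Argument

*Proof of Theorem 4.4.* Fix any $a>0$ so large that $\eta(b)\le ab$. By (S), every sufficiently large $z>b$ satisfies $\phi(z)\ge\tilde\phi(az)$, that is, $\eta(z)\ge az$. The chord of $\eta$ over $[b,z]$ therefore has slope at least $(az-ab)/(z-b)=a$. By (C), $\eta$ lies below this chord, so

$$
\eta(z-h)\le\eta(z)-ah\qquad(0<h\le z-b).
$$

Apply the increasing function $\tilde\phi$, subtract both sides from $f:=\phi(z)=\tilde\phi(\eta(z))$, and divide by $h$:

$$
\frac{\phi(z)-\phi(z-h)}{h}\;\ge\;\frac{\tilde\phi(\eta(z))-\tilde\phi(\eta(z)-ah)}{h}.
$$

Letting $h\downarrow0$ gives $g_\phi(f)\ge a\,g_{\tilde\phi}(f)$. This holds for all $f$ close enough to 1, and $a$ can be arbitrarily large. $\square$

### 5.2 Comparison with the Previous Proof

The original proof is itself short, so the gain lies mainly in the number of steps and the facts they require. Table 1 lists what each proof does after the common observation that $\eta(z)\ge az$ for large $z$.

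| Step | Previous proof | Chord proof |
|---|---|---|
| Find a point where $\eta'\ge a$ | Mean value theorem (implicit) | Not needed |
| Use convexity | Monotonicity of $\eta'$ | Definition of convexity |
| Return to the gates | Derivative of $\tilde\phi^{-1}$ and chain rule | Definition of the derivative |

*Table 1: Ingredients of the two proofs of Theorem 4.4.*

The first step of the previous proof also needs a change of constant. The inequality $\eta(z)>az$ for a single $a$ does not yield a point with $\eta'\ge a$, as the convex function $az+1/z$ shows. One has to apply (S) with a larger constant, such as $2a$. The chord proof works with the same $a$ throughout.

**Explicit bound.** Because there is no auxiliary point, the proof also tells where the gain begins. For $a>0$ with $\eta(b)\le ab$, it gives $g_\phi(\phi(z))\ge a\,g_{\tilde\phi}(\phi(z))$ at *every* $z>b$ with $\eta(z)\ge az$. By (S), the choice $a=\eta(z)/z$ meets these requirements for all large $z$. Hence

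$$
\frac{g_\phi(f)}{g_{\tilde\phi}(f)}\;\ge\;\frac{\tilde\phi^{-1}(f)}{\phi^{-1}(f)}
\qquad\text{for all } f \text{ close enough to } 1.
$$

In words, a gate that reaches a given output near 1 with an input $a$ times smaller is at least $a$ times steeper there.

## 6 Conclusion

We proved the theorem of Ohno, Kanai, and Ida by drawing one chord and comparing two difference quotients. The proof uses no theorem of differential calculus, and it bounds the ratio of derivatives from below by the reciprocal ratio of inputs. Convexity enters once, and Proposition 4.5 shows that the theorem is false if this hypothesis is omitted.

## References

Ahmed, A. N.; Alzaid, A.; Bartoszewicz, J.; and Kochar, S. C. 1986. Dispersive and superadditive ordering. *Advances in Applied Probability*, 18(4): 1019–1022.

Arab, I.; Hadjikyriakou, M.; and Oliveira, P. E. 2019. Non-comparability with respect to the convex transform order with applications. arXiv:1909.03024.

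Chandar, S.; Sankar, C.; Vorontsov, E.; Kahou, S. E.; and Bengio, Y. 2019. Towards non-saturating recurrent units for modelling long-term dependencies. In *AAAI*. arXiv:1902.06704.

Gu, A.; Gulcehre, C.; Paine, T.; Hoffman, M.; and Pascanu, R. 2020. Improving the gating mechanism of recurrent neural networks. In *ICML*, PMLR 119: 3800–3809.

Hochreiter, S.; and Schmidhuber, J. 1997. Long short-term memory. *Neural Computation*, 9(8): 1735–1780.

Ohno, K.; Kanai, S.; and Ida, Y. 2023. Fast saturating gate for learning long time scales with recurrent neural networks. In *AAAI*. Numbering follows arXiv:2210.01348.

Parzen, E. 1979. Nonparametric statistical data modeling. *Journal of the American Statistical Association*, 74(365): 105–121.

Shaked, M. 1982. Dispersive ordering of distributions. *Journal of Applied Probability*, 19(2): 310–320.

Tallec, C.; and Ollivier, Y. 2018. Can recurrent neural networks warp time? In *ICLR*.

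van Zwet, W. R. 1964. *Convex Transformations of Random Variables*. Amsterdam: Mathematisch Centrum.

## A Details on Theoretical Results

### A.1 Proof of Proposition 4.3

*Proof.* The derivative $\phi'$ is nonnegative and monotone on $(z_0,\infty)$. If it vanished at some $w>z_0$, it would vanish on all of $(z_0,w]$ or on all of $[w,\infty)$. Either case contradicts the strict increase of $\phi$. Thus $g_\phi(f)>0$ whenever $f>\phi(z_0)$. $\square$

### A.2 Proof of Proposition 4.5

*Proof.* For $z\ge0$, define

$$
m(z)=\tfrac12\sin^2z+2e^{-z/4},\qquad
H(z)=\int_0^z\frac{dt}{m(t)},\qquad
\phi(z)=1-\tfrac12e^{-H(z)}.
$$

Extend $\phi$ to $\mathbb R$ by $\phi(-z)=1-\phi(z)$.

**Condition (S).** For an integer $k\ge0$, let $\delta_k=e^{-k\pi/8}\le1$. On $[k\pi,k\pi+\delta_k]$, both $\sin^2t$ and $e^{-t/4}$ are at most $\delta_k^2$, so $m(t)\le\frac52\delta_k^2$. The integral of $1/m$ over this interval is therefore at least $\frac25e^{k\pi/8}$. For $z\ge\pi$, the choice $k=\lfloor z/\pi\rfloor-1$ gives

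$$
H(z)\ge\tfrac25e^{(z-2\pi)/8}.
$$

Consequently, for every $a>0$,

$$
\frac{1-\phi(z)}{1-\sigma(az)}=\tfrac12(1+e^{az})e^{-H(z)}\to0 .
$$

**Membership in $\mathcal F$.** On $z>0$ we have $\phi'=(1-\phi)/m>0$. Moreover, $\phi(0)=1/2$, both one-sided derivatives at 0 equal $1/4$, and $H(z)\to\infty$. Thus $\phi$ is a differentiable, strictly increasing map onto $(0,1)$. Since $m'(z)=\frac12\sin2z-\frac12e^{-z/4}\ge-1$ for $z>0$, we get

$$
\phi''=-\frac{(1-\phi)(1+m')}{m^2}\le0\qquad(z>0).
$$

Hence $\phi'$ is monotone on $(0,\infty)$, and $\phi\in\mathcal F$.

**Ratio of derivatives.** Put $z_k=k\pi+\pi/2$ and $f_k=\phi(z_k)$. Then $f_k\to1$ and $m(z_k)\to1/2$. Using $g_\sigma(f)=f(1-f)$, we obtain

$$
\frac{g_\phi(f_k)}{g_\sigma(f_k)}=\frac{1}{f_k\,m(z_k)}\to2 .
$$

In particular, Theorem 4.4 shows that this pair does not satisfy (C). $\square$
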